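\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{Private Information Retrieval from Joint MDS-Coded Storage with Non-Colluding Servers: The Capacity for Regular Stripe Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $M\ge2$ files are stored on $N$ non-colluding servers by an MDS code of dimension $K<N$, and that a user wants one file without disclosing which. If the files are encoded separately, the capacity of this private information retrieval (PIR) problem is $\frac{1-K/N}{1-(K/N)^M}$. Joint encoding is known to do better for some parameters, but its optimal rate has been found only for particular layouts in which $M$ divides $K$.

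We determine the capacity for all $(M,N,K)$ over the class of \emph{regular stripe codes}. These codes encode the data in groups of $K$ symbols, which may mix the files in any way, and each group remains MDS when any one file is known. The class contains the separate MDS codes and the Cauchy and non-systematic Lagrange encodings, but no systematic stripe that mixes files. For $M\ge K$ the capacity is
\[
\frac1N\binom{M-1}{K-1}\Big/\sum_{i=1}^{M-K+1}\binom{M-i}{K-1}(N-K+1)^{-i}.
\]
The converse allows nonlinear codes and answers. The matching scheme uses Reed--Solomon storage over a field of size $O(N(M+N))$, and it exceeds the separate capacity whenever $K\ge2$. Its rate is within $1/(MN)$ of the best possible for any linear MDS array code. Over all linear stripe codes, systematic ones included, we show that the capacity is $1-\frac KN+\frac{K-1}{MN}+O(M^{-2})$ for fixed $N$ and $K$.
\end{abstract}

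\section{Introduction}
Private information retrieval (PIR) goes back to Chor \textit{et al.}~\cite{CGKS}. A user downloads one of $M$ files from $N$ servers, and no single server may learn which one. For large files the relevant measure is the \emph{retrieval rate}, the file size divided by the download, and its supremum is the \emph{capacity}. Sun and Jafar~\cite{SJ} found the capacity for replicated storage. When each file is encoded separately by an $[N,K]$ MDS code, Tajeddine, Gnilke and El Rouayheb~\cite{TGR} achieved the rate $1-K/N$, and Banawan and Ulukus~\cite{BU} proved that the capacity is
\[
C_\oplus=\frac{1-K/N}{1-(K/N)^M}.
\]

The storage cost and the failure tolerance stay the same if different files share a codeword. Sun and Tian~\cite{ST} discovered that such joint encoding exceeds $C_\oplus$ for two families of parameters. Guo, Zhou and Tian~\cite{GZT} added a family with $N=K+1$ and $K\mid M$. Bounds for unrestricted storage appear in~\cite{Tian,GZT}. Recently, Xu, Shi, Lan and Fang~\cite{XSLF} introduced \emph{storage patterns}, which record how the files are arranged in a systematic code. When $M\mid K$ and each file occupies $K/M$ servers, they proved the upper bound $1-(1-\frac1M)\frac KN$ and attained it for $N\le K+K/M$. They also gave schemes for larger $N$ and for $K\equiv1\pmod M$.

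These optimality results all have $M\le K$, whereas a database usually holds many more files than the dimension of its code. To our knowledge, the literature contains no capacity result for joint encoding with $N>K\ge2$ and $M>K$. Two questions arise:
\begin{itemize}
\item[(1)] For general $(M,N,K)$, how should the files be arranged in the code, and what rate does the best arrangement give?
\item[(2)] For exactly which parameters does joint encoding exceed $C_\oplus$? (Widening this range is the second question of~\cite{XSLF}.)
\end{itemize}

\subsection{Contributions}
Throughout, $M\ge2$ and $N>K\ge1$. We write
\begin{equation}\label{eq:par}
K=Mt+b\ \text{ with }1\le b\le M,\qquad r=N-K,\qquad s=r+t,\qquad m=s+1.
\end{equation}
Thus $M\ge K$ means $t=0$, and $M\mid K$ means $b=M$. Define
\begin{equation}\label{eq:Rstar}
R^*=\frac{Ks}{MN(t+r\eta_M)},\qquad
\eta_j=\binom jb^{-1}\sum_{i=1}^{j-b+1}\binom{j-i}{b-1}m^{-i}\quad(j\ge b).
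\end{equation}
A \emph{stripe code} encodes the data in groups of $K$ symbols, each by an MDS code. It is \emph{regular} if each group remains MDS when any one file is known (Definition~\ref{def:stripe}). Our results are the following.

\begin{itemize}
\item[(i)] \emph{The capacity over regular stripe codes is $R^*$ for all $(M,N,K)$} (Theorems~\ref{thm:reg} and~\ref{thm:main}). The converse covers every arrangement of the files, as well as nonlinear codes and answers. For $M\ge K$, an optimal arrangement gives the same number of stripes to every $K$-subset of the files, and $R^*$ is the expression in the abstract. The formula reduces to the capacity of~\cite{SJ} for $K=1$ and to the bound of~\cite{XSLF} for $M\mid K$.

\item[(ii)] \emph{Joint encoding exceeds $C_\oplus$ whenever $K\ge2$} (Proposition~\ref{prop:cmp}). For $K=1$ every server holds the whole database, so no gain is possible~\cite{SJ}. This settles question (2), provided non-systematic storage is allowed.

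\item[(iii)] \emph{Linear codes that are not regular can add little} (Theorems~\ref{thm:str} and~\ref{thm:arr}, Corollary~\ref{cor:all}). No linear MDS array code exceeds $R^*$ by more than $1/(MN)$, and none exceeds it when $M\mid K$. Over all linear stripe codes, the capacity is $1-\frac KN+\frac{K-1}{MN}+O(M^{-2})$ for fixed $N,K$. For $K\ge2$, the excess over $1-K/N$ therefore decays like $1/M$, while under separate encoding it decays exponentially.
\end{itemize}
Table~\ref{tab} gives some values. Our storage code is not systematic, and our file size is exponential in $M$ for fixed $N,K$. Regularity cannot simply be dropped from (i), as Remark~\ref{rem:sys} shows for $(M,N,K)=(2,4,3)$.

\begin{table}[htbp]
\centering
\caption{Retrieval rates for small parameters. The earlier joint schemes use systematic storage.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
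\hline
$(M,N,K)$ & $C_\oplus$ & Scheme of \cite{GZT} or \cite{XSLF} & $R^*$ & Bound for linear array codes\\\hline
$(3,3,2)$ & $9/19\approx.474$ & -- & $8/15\approx.533$ & $5/9\approx.556$\\\hline
$(4,3,2)$ & $27/65\approx.415$ & $4/9\approx.444$ & $8/17\approx.471$ & $1/2$\\\hline
$(3,5,3)$ & $25/49\approx.510$ & $7/15\approx.467$ & $3/5$ & $3/5$\\\hline
$(2,7,4)$ & $7/11\approx.636$ & $9/14\approx.643$ & $5/7\approx.714$ & $5/7$\\\hline
$(2,7,5)$ & $7/12\approx.583$ & $5/8=.625$ & $125/196\approx.638$ & $9/14\approx.643$\\\hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. Lagrange encoding was used for private computation in~\cite{RK}. Dividing by a polynomial that vanishes at the wanted positions is a device from Reed--Solomon repair~\cite{GW}, and Kruglik \textit{et al.}~\cite{KKDY} randomized it to hide those positions. Our answers replace the sums of~\cite{SJ,TSC} by a Koszul differential. Similar alternating sums over subsets occur in determinant codes~\cite{EM}. The converse builds on the conditioning arguments of~\cite{SJ,BU} and their version for dependent files in~\cite{CWJ}. To handle arbitrary arrangements, we apply the conditioning to a set of stripes that contributes least, per stripe, to the answers.

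\subsection{Organization}
Section II defines the model. Section III proves the upper bounds. Section IV presents the scheme and compares its rate with the bounds and with $C_\oplus$. Section V lists what remains open.

\section{System Model}
Let $[a:a']=\{a,\dots,a'\}$ and $[a]=[1:a]$. Vectors are columns, and entropies are taken to base $q$.

\subsection{Joint MDS-Coded Distributed Storage System}
The files $W_1,\dots,W_M$ are independent and uniform on $\F^L$, and $ML=K\ell$. An \emph{MDS array code} gives server $n\in[N]$ a function ${\bf c}_n=(c_{n,i})_{i\in[\ell]}\in\F^\ell$ of the files, in such a way that any $K$ servers determine all files. It is \emph{linear} if these functions are linear.

\begin{definition}\label{def:stripe}
A \emph{stripe code} partitions the $ML$ file symbols into $\ell$ groups of $K$ symbols, called stripes. Stripe $i$ is encoded into $(c_{n,i})_{n\in[N]}$ by a map $\F^K\to\F^N$ whose input is determined by any $K$ outputs. The map may depend on $i$ and need not be linear.

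Let $k_i(\theta)$ be the number of symbols of $W_\theta$ in stripe $i$. The code is \emph{regular} if, for all $i$ and $\theta$, any $K-k_i(\theta)$ outputs of stripe $i$ are jointly uniform and independent of $W_\theta$.
\end{definition}

The numbers $k_i(\theta)$ play the role of the storage pattern in~\cite{XSLF}, and we leave them free.

\begin{example}
Separate encoding has $k_i(\theta)\in\{0,K\}$ and is regular. A generator matrix with no singular square submatrix, such as a Cauchy matrix, is regular under every arrangement of the files. The same holds for \emph{Lagrange encoding}. There the inputs are the values of a polynomial of degree less than $K$ at $K$ nodes, and the outputs are its values at $N$ other points. Regularity follows because the values at any $K$ points are independent and uniform. A systematic stripe containing two different files is not regular.
\end{example}

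\subsection{Joint MDS-Coded PIR Model}
To retrieve $W_\theta$, the user sends a query $Q^{(n)}_\theta$ to each server $n$. Let $\cQ$ consist of all queries and the user's randomness. It is independent of the files. Server $n$ returns $A^{(n)}_\theta$, a fixed function of its query and ${\bf c}_n$. Write $A_\theta=(A^{(n)}_\theta)_{n\in[N]}$. We require:
\begin{itemize}
\item[(1)] \emph{Correctness:} $H(W_\theta\mid A_\theta,\cQ)=0$ for every $\theta$.
\item[(2)] \emph{Privacy:} for every $n$, the distribution of $Q^{(n)}_\theta$ does not depend on $\theta$.
\end{itemize}
The joint law of $(Q^{(n)}_\theta,A^{(n)}_\theta,W_1,\dots,W_M)$ then does not depend on $\theta$, so we omit $\theta$ from expressions involving one server.

The rate is $R_{\rm PIR}=L/D$, where $D=\sum_nH(A^{(n)}\mid Q^{(n)})$. Our scheme has answers of fixed length. Hence all results remain true if $D$ is the total answer length or $\sum_nH(A^{(n)})$.

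The capacity of a class of codes is the supremum of $R_{\rm PIR}$ over all $q$, all $L$, all codes in the class and all schemes. We write $C_{\rm reg}$ for regular stripe codes, $C_{\rm str}$ for linear stripe codes, and $C_{\rm arr}$ for linear MDS array codes. The answers may be nonlinear in all three cases.

\section{Upper Bounds on the Capacity of Joint MDS-Coded PIR}
We begin with an inequality that holds for every set of stripes. Fix a stripe code and a scheme. For $S\subseteq[\ell]$ put
\[
f_n(S)=H\big(A^{(n)}\mid (c_{n,i})_{i\notin S},Q^{(n)}\big),\qquad f(S)=\frac1N\sum_{n}f_n(S).
\]
Then $0\le f(S)\le|S|$, and
\begin{equation}\label{eq:rate}
R_{\rm PIR}=\frac{K}{MN}\cdot\frac{\ell}{f([\ell])}.
\end{equation}
For $B\subseteq[M]$ let $k_i(B)=\sum_{\theta\in B}k_i(\theta)$, $k_S(B)=\sum_{i\in S}k_i(B)$, and $S_B^{a}=\{i\in S:k_i(B)<a\}$.

\begin{lemma}\label{lem:key}
Suppose that (a) the code is regular and $|B|=1$, or (b) the code is linear and $|B|r\ge N$. Then for every $S\subseteq[\ell]$,
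\begin{equation}\label{eq:key}
k_S(B)\le|B|\,r\,f(S)+\sum_{a\ge1}\big(f(S)-f(S_B^{a})\big).
\end{equation}
\end{lemma}

\begin{proof}
Call $J\subseteq[N]$ \emph{$(i,\theta)$-free} if $c_{J,i}=(c_{n,i})_{n\in J}$ is uniform and independent of $W_\theta$. We first find random $(i,\theta)$-free sets $J_{i,\theta}$ such that
\begin{equation}\label{eq:marg}
\sum_{\theta\in B}\Pr(n\in J_{i,\theta})=\frac{|B|K-k_i(B)}{N}\qquad\text{for all }n,i.
\end{equation}
In case (a), take a uniformly random set of size $K-k_i(\theta)$.

In case (b), the free sets are the independent sets of the matroid with rank function ${\rm rk}_\theta(J)=H(c_{J,i}\mid W_\theta)$. We use the matroid polytope and polymatroid sum theorems~\cite[Chs.~40 and~44]{Sch} in the following form. A nonnegative vector $x$ is a sum of convex combinations of incidence vectors of independent sets, one combination for each matroid, if and only if $\sum_{n\in J}x_n\le\sum_\theta{\rm rk}_\theta(J)$ for all $J$.

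Since the files are independent, $\sum_{\theta\in B}I(c_{J,i};W_\theta)\le\min\{|J|,k_i(B)\}$. Hence $\sum_{\theta\in B}{\rm rk}_\theta(J)$ is at least $|B|K-k_i(B)$ when $|J|\ge K$. When $|J|\le K$, it is at least $(|B|-1)|J|\ge|J||B|K/N$. So the constant vector in~\eqref{eq:marg} satisfies the condition, and the sets $J_{i,\theta}$ exist.

Now renumber the stripes so that $S=[u]$ and $k_1(B)\le\dots\le k_u(B)$. Let $Z_i$ be the inputs of the stripes outside $[i]$, and put
\[
\delta_{n,i}=f_n([i])-f_n([i-1])=1-H\big(c_{n,i}\mid A^{(n)},(c_{n,i'})_{i'>i},Q^{(n)}\big),\qquad \delta_i=\frac1N\sum_n\delta_{n,i}.
\]
For every $(i,\theta)$-free set $J$,
\[
I(A_\theta;Z_{i-1}\mid W_\theta,Z_i,\cQ)\ge I(A_\theta;c_{J,i}\mid W_\theta,Z_i,\cQ)
=|J|-H(c_{J,i}\mid A_\theta,W_\theta,Z_i,\cQ)\ge\sum_{n\in J}\delta_{n,i}.
\]
By the chain rule, the left sides for $i\in[u]$ sum to $H(A_\theta\mid W_\theta,Z_u,\cQ)$. Averaging over $J=J_{i,\theta}$ and using~\eqref{eq:marg} gives
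\[
\sum_{\theta\in B}H(A_\theta\mid W_\theta,Z_u,\cQ)\ge|B|Kf(S)-\sum_{i\in S}k_i(B)\delta_i.
\]
On the other hand, correctness gives
\[
k_S(\{\theta\})=I(W_\theta;A_\theta\mid Z_u,\cQ)\le Nf(S)-H(A_\theta\mid W_\theta,Z_u,\cQ).
\]
Summing over $\theta\in B$, we obtain $k_S(B)\le|B|rf(S)+\sum_{i\in S}k_i(B)\delta_i$. Each $S_B^a$ is an initial segment of $S$, so $\sum_{i\in S:\,k_i(B)\ge a}\delta_i=f(S)-f(S^a_B)$. Summing this identity over $a\ge1$ proves~\eqref{eq:key}.
\end{proof}

\subsection{The upper bound for regular stripe codes}
Put $p_j=(t+r\eta_j)/s$, so that $R^*=K/(MNp_M)$. From~\eqref{eq:Rstar},
\begin{equation}\label{eq:rec}
jm\,\eta_j=b+(j-b)\eta_{j-1},\qquad\text{and hence}\qquad jm\,p_j=jt+b+(j-b)p_{j-1}\qquad(j\ge b).
\end{equation}
The last term of each equation is absent for $j=b$.

\begin{theorem}\label{thm:reg}
Every scheme on a regular stripe code has $R_{\rm PIR}\le R^*$.
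\end{theorem}

\begin{proof}
Call a file $\theta$ \emph{heavy} in $S$ if $k_i(\theta)>t$ for some $i\in S$. Let $\pi_j$ be the minimum of $f(S)/|S|$ over nonempty sets $S$ with at most $j$ heavy files. Put $\pi_j=1$ if there is no such set. Then $\pi_j\le\pi_{j-1}\le1$. We claim that
\begin{equation}\label{eq:pi}
jm\,\pi_j\ge jt+b+(j-b)\pi_{j-1}\qquad(b\le j\le M).
\end{equation}

This is clear if $\pi_j=1$, because $m\ge t+1$. Otherwise let $S$ attain $\pi=\pi_j$, and put $\pi'=\pi_{j-1}$. Choose a set $\Lambda$ of $j$ files that contains those heavy in $S$. Fix $\theta\in\Lambda$, and write $k=k_S(\{\theta\})$ and $S^a=S^a_{\{\theta\}}$.

By minimality, $f(S^a)\ge\pi|S^a|$ for every $a$. For $a\le t+1$ the file $\theta$ is not heavy in $S^a$, so the stronger bound $f(S^a)\ge\pi'|S^a|$ holds. Counting stripe by stripe,
\[
\sum_{a\ge1}|S\setminus S^a|=k,\qquad \sum_{a=1}^{t+1}|S^a|\ge(t+1)|S|-k.
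\]
Lemma~\ref{lem:key}(a) therefore gives $k\le r\pi|S|+\pi k-(\pi'-\pi)\big((t+1)|S|-k\big)$. Equivalently,
\[
(1-\pi')\,k_S(\{\theta\})+(t+1)\pi'|S|\le m\pi|S|.
\]
A file outside $\Lambda$ has at most $t$ symbols in each stripe of $S$, so $k_S(\Lambda)\ge(K-(M-j)t)|S|=(jt+b)|S|$. Summing the last display over $\theta\in\Lambda$ yields $(1-\pi')(jt+b)+j(t+1)\pi'\le jm\pi$, which is~\eqref{eq:pi}.

By~\eqref{eq:rec}, \eqref{eq:pi} and induction from $j=b$, we get $f([\ell])/\ell\ge\pi_M\ge p_M$. Now apply~\eqref{eq:rate}.
\end{proof}

\subsection{The upper bounds for linear codes}
Without regularity we run the same argument on blocks of files.

\begin{theorem}\label{thm:str}
For fixed $N$ and $K$ and $M\to\infty$, we have $C_{\rm str}\le1-\frac KN+\frac{K-1}{MN}+O(M^{-2})$.
\end{theorem}

\begin{proof}
Put $h=\lceil N/r\rceil$. Let $\mu_j$ be the minimum of $f(S)/|S|$ over nonempty $S$ whose stripes together involve at most $j$ files. Put $\mu_j=1$ if there is no such set. We claim that
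\begin{equation}\label{eq:mu}
(hr+1)\mu_j\ge\frac{hK}j+\Big(1-\frac{hK}j\Big)\mu_{j-h}\qquad(hK\le j\le M).
\end{equation}
This is clear if $\mu_j=1$. Otherwise let $S$ attain $\mu_j$, let $\Lambda$ be a set of $j$ files containing those in $S$, and let $B\subseteq\Lambda$ have size $h$. The set $S^1_B$ involves at most $j-h$ files and has at least $|S|-k_S(B)$ elements. Lemma~\ref{lem:key}(b) gives
\[
k_S(B)\le hr\mu_j|S|+\mu_jk_S(B)-(\mu_{j-h}-\mu_j)\big(|S|-k_S(B)\big).
\]
The average of $k_S(B)$ over all choices of $B$ is $hK|S|/j$, and~\eqref{eq:mu} follows.

Let $\varphi(j)=\frac K{jr}-\frac{K(K-1)}{(jr)^2}$. Expanding in $1/j$ shows that $\varphi$ satisfies~\eqref{eq:mu} with equality up to an error $O(j^{-3})$. Here and below the constants depend only on $N$ and $K$. Thus $e_j=\max\{0,\varphi(j)-\mu_j\}$ satisfies $e_j\le e_{j-h}/2+O(M^{-3})$ for $M/2\le j\le M$. Also $e_j\le K$ for all $j\ge1$. Iterating $\lfloor M/(2h)\rfloor$ times gives $e_M=O(M^{-3})$. By~\eqref{eq:rate},
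\[
R_{\rm PIR}\le\frac K{MN\mu_M}\le\frac rN+\frac{K-1}{MN}+O(M^{-2}).\qedhere
\]
\end{proof}

For linear storage, the next theorem extends the bound of~\cite{XSLF} from one systematic pattern with $M\mid K$ to all codes and parameters. Its proof uses a filtration of Harder--Narasimhan type~\cite{HN}.

\begin{theorem}\label{thm:arr}
$C_{\rm arr}\le1-(1-\frac1M)\frac KN$.
\end{theorem}

\begin{proof}
Identify a space of linear forms in the file symbols with the random variable it defines. Its entropy is then its dimension. Let $V_n$ be the space stored by server $n$, and put $g_n(U)=I(A^{(n)};U\mid Q^{(n)})$ for subspaces $U\subseteq V_n$.

Start from $U=V_n$. Repeatedly pass from $U$ to a proper subspace $U'$ that minimizes
\[
\frac{g_n(U)-g_n(U')}{\dim U-\dim U'},
\]
and call this minimum the \emph{weight} of $U$. Stop at the zero space. The weights are nonnegative. They do not decrease along the chain, since otherwise two consecutive steps together would give a smaller ratio than the first.

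List the nonzero members of all $N$ chains as $U_1,\dots,U_u$, with weights $w_1\ge\dots\ge w_u\ge w_{u+1}=0$ and with smaller members of each chain first. Let $Y_i=U_1+\dots+U_i$. Let $Y_{i,n}$ be the largest member of chain $n$ among $U_1,\dots,U_i$, or $0$ if there is none. Telescoping along chain $n$ gives
\begin{equation}\label{eq:tel}
\sum_i(w_i-w_{i+1})\dim Y_{i,n}=g_n(V_n)=H(A^{(n)}\mid Q^{(n)}).
\end{equation}

Suppose that $U_i$ lies in chain $n$, and put $Z=W_\theta+Y_{i-1}$. Since $H(U_i\mid Z)=H(U_i\mid U_i\cap Z)$,
\[
I(A_\theta;U_i\mid Z,\cQ)\ge I(A^{(n)};U_i\mid U_i\cap Z,Q^{(n)})=g_n(U_i)-g_n(U_i\cap Z)\ge w_iH(U_i\mid Z).
\]
Correctness, the chain rule and summation by parts now give
\[
D-L\ge H(A_\theta\mid W_\theta,\cQ)\ge\sum_i(w_i-w_{i+1})H(Y_i\mid W_\theta).
\]
The files are independent, so $\sum_\theta H(Y_i\mid W_\theta)\ge(M-1)\dim Y_i$. Any $K$ of the spaces $V_n$ are independent, so $\dim Y_i\ge\frac KN\sum_n\dim Y_{i,n}$. Summing over $\theta$ and using~\eqref{eq:tel}, we get $M(D-L)\ge(M-1)\frac KND$, as required.
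\end{proof}

\section{Construction of Joint MDS-Coded PIR Schemes}
\subsection{An example for $(M,N,K)=(3,3,2)$}
The smallest case with $M>K\ge2$ already shows the mechanism.

\begin{example}
Server $n$ has a point $\alpha_n$, and file $j$ has two nodes $\beta_{j,0},\beta_{j,1}$. Each pair of files shares four Lagrange-encoded stripes. Each node of either file is used in two of these four stripes. Thus $L=8$.

A query specifies two linear combinations $X_1,X_2$ of the stored symbols of the pair $\{1,2\}$. It likewise specifies $Y_1,Y_2$ for $\{1,3\}$ and $Z_1,Z_2$ for $\{2,3\}$. The answer is
\[
X_1,\qquad Y_1,\qquad Z_1,\qquad X_2-Z_2,\qquad Y_2+Z_2.
\]
The last two symbols also give $X_2+Y_2$. So five symbols do the work of six, and the answer treats the three pairs alike.

To retrieve $W_1$, the user divides the coefficient of each stripe containing $\beta_{1,a}$ by $\alpha_n-\beta_{1,a}$. Each of $X_1,X_2,Y_1,Y_2$ is then the value at $x=\alpha_n$ of a function
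\begin{equation}\label{eq:ex}
u+\frac{w_0}{x-\beta_{1,0}}+\frac{w_1}{x-\beta_{1,1}},
\end{equation}
where $w_0,w_1$ involve only $W_1$. Three values determine such a function.

For the pair $\{2,3\}$, the user requests $Z_1=v_1(\alpha_n)+\alpha_nv_2(\alpha_n)$ and $Z_2=v_2(\alpha_n)$. Here $v_1,v_2$ are combinations of the stripe polynomials, which have degree at most one. The three values of $Z_1$ reveal the slope of $v_2$. Once this slope is removed, $X_2-Z_2$ and $Y_2+Z_2$ also have the form~\eqref{eq:ex}. The user obtains eight combinations of $W_1$ from $15$ symbols. The random choice of coefficients described below makes these combinations independent and hides $\theta$. The rate is $8/15$, compared with $C_\oplus=9/19$.
\end{example}

\subsection{Construction for all $(M,N,K)$}
We first define the map that compresses the answers. For $\nu\subseteq[M]$, let $T_\nu$ be the space of polynomials in $z_1,\dots,z_M$ with coefficients in $\F^r$, whose degree in $z_j$ is less than $s$ for $j\in\nu$ and at most $s$ for $j\notin\nu$. The letter $\sigma$ always denotes a $b$-subset of $[M]$. Then $\dim T_\sigma=r\kappa$, where $\kappa=s^bm^{M-b}$. The Koszul differential is
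\[
\partial:\bigoplus_{|\sigma|=b}T_\sigma\to\bigoplus_{|\nu|=b-1}T_\nu,\qquad
(\partial y)_\nu=\sum_{j\notin\nu}(-1)^{|\{i\in\nu:\,i<j\}|}\,z_j\,y_{\nu\cup\{j\}}.
\]

\begin{lemma}\label{lem:rank}
The rank of $\partial$ is $\binom Mb\,rm\kappa\,\eta_M$.
\end{lemma}

\begin{proof}
Consider one of the $r$ coordinates. Give the monomial $z^{\bf a}$ in component $\sigma$ the multidegree ${\bf a}+{\bf 1}_\sigma\in[0:s]^M$, and do the same in the components $\nu$. The map $\partial$ preserves multidegrees.

In a multidegree with nonempty support $\Lambda$, the source has one basis vector for each $b$-subset of $\Lambda$. There $\partial$ is the boundary map of the simplex on $\Lambda$, which has rank $\binom{|\Lambda|-1}{b-1}$. This is the number of $(b-1)$-subsets of $\Lambda\setminus\{\min\Lambda\}$. The number of pairs consisting of a multidegree with $\min\Lambda=i$ and such a subset is $\binom{M-i}{b-1}s^bm^{M-i-b+1}$. Sum over $i$ and multiply by $r$.
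\end{proof}

\noindent\rule{\linewidth}{1pt}

\noindent\textbf{Construction 1: Joint MDS-Coded PIR Scheme for $(M,N,K)$}

\noindent\rule{\linewidth}{0.5pt}

Let $q\ge\max\{N+Mm,\,sm\}$. Fix distinct elements $\alpha_n$ ($n\in[N]$) and $\beta_{j,a}$ ($j\in[M]$, $a\in[0:s]$) of $\F$.
\begin{itemize}
\item \textbf{Storage System:} For each $\sigma$ there are $sm\kappa$ stripes of \emph{type} $\sigma$, indexed by $(h,u)\in[0:sm-1]\times[\kappa]$. For a file $j$ put
\begin{equation}\label{eq:ke}
(k,e)=(t+1,m)\ \text{ if }j\in\sigma,\qquad (k,e)=(t,s)\ \text{ if }j\notin\sigma.
\end{equation}
Stripe $(h,u)$ holds $k$ symbols of $W_j$, at the nodes $\beta_{j,(h+i)\bmod e}$ for $0\le i<k$. This makes $Mt+b=K$ symbols in all. They define a polynomial of degree less than $K$, whose value at $\alpha_n$ is stored by server $n$. Let ${\bf c}_\sigma(x)$ be the vector of these polynomials for type $\sigma$.

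\item \textbf{Preparation:} Consider matrices $\Phi$ with columns indexed by $(h,u)$, consisting of an upper block $\Phi'$ with $tm\kappa$ rows and a lower block $\Phi''$ with $r\kappa$ rows. Note that $tm+r=(t+1)s$. Let $\mathcal G$ be the set of such matrices that satisfy:
\begin{itemize}
\item[(G1)] for each $a\in[0:m-1]$, the columns of $\Phi$ with $(a-h)\bmod m\le t$ form an invertible matrix;
\item[(G2)] for each $a\in[0:s-1]$, the columns of $\Phi'$ with $(a-h)\bmod s<t$ form an invertible matrix.
\end{itemize}
For $t=0$, the block $\Phi'$ and condition (G2) are empty. For type $\sigma$, a fixed basis identifies the target space of $\Phi''$ with $T_\sigma$.

\item \textbf{Query Phase:} The user draws independent uniform matrices $\Phi_\sigma\in\mathcal G$. For each stripe $i$, let $g_i(x)$ be the product of $x-\beta$ over the nodes $\beta$ of $W_\theta$ in that stripe. Let $\Delta_\sigma(x)={\rm diag}(1/g_i(x))$, where $i$ runs over the stripes of type $\sigma$. Let $\tau_n$ be the substitution $z_\theta\mapsto z_\theta+\alpha_n$, which is an automorphism of each $T_\nu$. For every $\sigma$, server $n$ receives
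\[
\Psi'_\sigma=\Phi'_\sigma\Delta_\sigma(\alpha_n),\qquad \Psi''_\sigma=\tau_n\Phi''_\sigma\Delta_\sigma(\alpha_n).
\]

\item \textbf{Response Phase:} Server $n$ returns $\Psi'_\sigma{\bf c}_\sigma(\alpha_n)$ for every $\sigma$. It also returns $\partial\big((\Psi''_\sigma{\bf c}_\sigma(\alpha_n))_\sigma\big)$, written in a fixed basis of the image of $\partial$.
\end{itemize}
\noindent\rule{\linewidth}{1pt}

\begin{theorem}\label{thm:main}
Construction 1 is a PIR scheme of rate $R^*$ on a linear regular stripe code. Consequently, $C_{\rm reg}=R^*$ for all $M\ge2$ and $N>K\ge1$.
\end{theorem}

\begin{proof}
The storage is a Lagrange encoding, so it is linear and regular. The files have equal size by symmetry. Let $V$ be a Vandermonde matrix with $(t+1)s$ rows on $sm$ distinct points. The column sets in (G1) and (G2) involve $(t+1)s$ and $tm$ values of $h$, respectively. Hence $V\otimes I_\kappa\in\mathcal G$, and $\mathcal G$ is not empty.

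\emph{Privacy.} Scaling the columns by nonzero constants permutes $\mathcal G$. So does multiplying $\Phi''$ on the left by an invertible matrix. For every $\theta$, each server therefore receives independent uniform elements of $\mathcal G$. The answer function does not involve $\theta$.

\emph{Correctness.} Put $F_\sigma(x)=\Phi_\sigma\Delta_\sigma(x){\bf c}_\sigma(x)$. Take $(k,e)$ from~\eqref{eq:ke} with $j=\theta$, and let $G_e(x)=\prod_{a=0}^{e-1}(x-\beta_{\theta,a})$. Partial fractions give
\[
F_\sigma(x)=E_\sigma(x)+\frac{P_\sigma(x)}{G_e(x)},\qquad \deg E_\sigma<K-k,\quad\deg P_\sigma<e.
\]
One and two primes denote the upper and lower blocks of these vectors.

The residue of $F_\sigma$ at $\beta=\beta_{\theta,a}$ is a combination of the columns of $\Phi_\sigma$ whose stripes use the node $\beta$. The coefficient of column $i$ is the file symbol at that node divided by the nonzero constant $\frac{dg_i}{dx}(\beta)$. These are the columns in (G1) if $\theta\in\sigma$, and those in (G2) otherwise. So the symbols of $W_\theta$ in type $\sigma$ are determined by $P_\sigma$ if $\theta\in\sigma$, and by $P'_\sigma$ alone if $\theta\notin\sigma$. The user finds these polynomials in two steps.

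\emph{Step 1.} The answers contain $F'_\sigma(\alpha_n)$ for all $n$. The polynomial $G_eF'_\sigma$ has degree less than $K-k+e=N$, so interpolation gives $P'_\sigma$ for every $\sigma$. For the types with $\theta\notin\sigma$, the user now knows all symbols of $W_\theta$, and therefore also $P''_\sigma$.

\emph{Step 2.} Let $\theta\in\sigma$ and $\nu=\sigma\setminus\{\theta\}$. Applying $\tau_n^{-1}$ to component $\nu$ of the $n$th answer gives
\[
\pm(z_\theta-\alpha_n)F''_\sigma(\alpha_n)+\sum_{j\notin\sigma}\pm z_jF''_{\nu\cup\{j\}}(\alpha_n),
\]
with signs that do not depend on $n$. None of the types $\nu\cup\{j\}$ in the sum contains $\theta$, so their fractional parts are known from Step 1. After subtracting these, the user knows, up to a fixed sign, the values at $\alpha_1,\dots,\alpha_N$ of
\begin{equation}\label{eq:dec}
E(x)+\frac{(z_\theta-x)P(x)}{G_m(x)},\qquad\text{with }P=P''_\sigma.
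\end{equation}
Here $E$ has coefficients in $T_\nu$ and degree less than $K-t$ in $x$. This bound includes the term $(z_\theta-x)E''_\sigma$, because $\deg E_\sigma<K-t-1$. The polynomial $P$ has coefficients in $T_\sigma$ and degree less than $m$ in $x$.

These values determine $P$. By linearity it suffices to show that $P=0$ whenever a function~\eqref{eq:dec} with these degree bounds vanishes at every $\alpha_n$. The polynomial $G_mE+(z_\theta-x)P$ has degree at most $m+K-t-1=N$ in $x$. Hence
\[
G_m(x)E(x)+(z_\theta-x)P(x)=y\prod_{n=1}^N(x-\alpha_n)\qquad\text{for some }y\in T_\nu.
\]
Setting $x=z_\theta=\beta_{\theta,a}$ shows that $y$ vanishes at $m=s+1$ values of $z_\theta$. Its degree in $z_\theta$ is at most $s$, so $y=0$. Setting only $x=\beta_{\theta,a}$ then gives $(z_\theta-\beta_{\theta,a})P(\beta_{\theta,a})=0$. Thus $P$ has $m$ roots, and $P=0$. The user has now found $P_\sigma$ for every $\sigma\ni\theta$, and hence all of $W_\theta$.

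\emph{Rate.} We have $\ell=\binom Mb sm\kappa$ and $L=K\ell/M$. By Lemma~\ref{lem:rank}, each answer has $\binom Mb m\kappa(t+r\eta_M)=p_M\ell$ symbols. So $R_{\rm PIR}\ge K/(MNp_M)=R^*$, and Theorem~\ref{thm:reg} gives equality.
\end{proof}

\subsection{Comparison}
We now compare $R^*$ with the bounds for linear codes and with the separate capacity.

\begin{proposition}\label{prop:cmp}
For all $M\ge2$ and $N>K\ge1$:
\begin{itemize}
\item[(i)] $\displaystyle R^*\ge\frac1N\Big(s+\frac{b-1}{M-1}\Big)=1-\Big(1-\frac1M\Big)\frac KN-\frac{M-b}{M(M-1)N}$.
\item[(ii)] If $K\ge2$, then $R^*>C_\oplus$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Put $\gamma_b=1$ and $\gamma_j=\frac{b-1}{j-1}$ for $j>b$. We show by induction that $\eta_j\le\frac b{j(s+\gamma_j)}$. Equality holds for $j=b$. For $j>b$, use~\eqref{eq:rec}, $\gamma_{j-1}\ge\gamma_j$ and $\frac{j-b}{j-1}=1-\gamma_j$ to get
\[
\eta_j\le\frac b{jm}\Big(1+\frac{1-\gamma_j}{s+\gamma_j}\Big)=\frac b{j(s+\gamma_j)}.
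\]
Write $\gamma=\gamma_M$, $\xi=b/M$ and $x=K/M=t+\xi$. Then $\xi-\gamma=\frac{1-\xi}{M-1}\ge0$, and
\begin{equation}\label{eq:pM}
p_M\le\frac ts+\frac{r\xi}{s(s+\gamma)}.
\end{equation}
Hence $(s+\gamma)p_M\le t+(t\gamma+r\xi)/s\le x$. Since $R^*=x/(Np_M)$, this proves (i).

(ii) First let $M\ge K$. Keeping two terms of the binomial expansion and using $r\ge1$,
\[
NC_\oplus-r=\frac r{(1+r/K)^M-1}\le\frac{2K^2}{M(2K+M-1)}.
\]
By (i), it suffices to show that the right side is less than $\frac{K-1}{M-1}$. This is equivalent to $(K-1)M(M-1)>2K(M-K)$. It holds because $2K\le4(K-1)$ and $M(M-1)>4(M-2)\ge4(M-K)$.

Now let $M<K$, so that $t\ge1$ and $x>1$. Write $C_\oplus=x/(Np_\oplus)$ with $p_\oplus=\frac xr\big(1-(1+\frac r{Mx})^{-M}\big)$. Since $(1+\frac r{Mx})^M\ge(1+\frac r{2x})^2$,
\[
p_\oplus-\frac x{r+x}\ge\frac{x(4x+r)}{(2x+r)^2}-\frac x{r+x}=\frac{r}{r+x}\cdot\frac{x^2}{(2x+r)^2}.
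\]
By~\eqref{eq:pM} and $\xi(\xi-\gamma)\le\xi(1-\xi)\le\frac14$,
\[
p_M-\frac x{r+x}\le\frac{r\xi(\xi-\gamma)}{s(s+\gamma)(r+x)}\le\frac r{r+x}\cdot\frac1{4s^2}.
\]
Finally, $2xs\ge2x(r+1)>2x+r$. Hence $p_M<p_\oplus$.
\end{proof}

Combining part (i) with Theorems~\ref{thm:str}, \ref{thm:arr} and~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:all}
For all $M\ge2$ and $N>K\ge1$,
\[
R^*\le C_{\rm str}\le C_{\rm arr}\le R^*+\frac{M-b}{M(M-1)N}\le R^*+\frac1{MN}.
\]
If $M\mid K$, then $C_{\rm arr}=R^*=1-(1-\frac1M)\frac KN$ for every $N>K$. For fixed $N$ and $K$, both $C_{\rm reg}$ and $C_{\rm str}$ equal $1-\frac KN+\frac{K-1}{MN}+O(M^{-2})$.
\end{corollary}

For instance, take $K=M$ and $N=M+2$. The relative gain over $C_\oplus$ then tends to $\frac32(1-e^{-2})-1\approx29.7\%$. The limiting gain obtained in~\cite{XSLF} with systematic storage is about $26.4\%$.

\begin{remark}\label{rem:sys}
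Theorem~\ref{thm:reg} fails without regularity for $(M,N,K)=(2,4,3)$, where $R^*=27/44$. Take six systematic stripes $X_1,\dots,X_6$ in which servers $1,2,3$ hold symbols of $W_1,W_1,W_2$. Take six more, $Y_1,\dots,Y_6$, in which they hold symbols of $W_1,W_2,W_2$. Server $4$ holds the sums. To retrieve $W_1$, permute each family of stripes at random and request the stored symbols of the following stripes:
\begin{itemize}
\item from server $1$: $X_1,X_5,X_6$, $Y_4,Y_5,Y_6$ and $X_2+Y_1$;
\item from server $2$: $X_3,\dots,X_6$ and $Y_1,\dots,Y_4$;
\item from servers $3$ and $4$: $X_1,X_2,X_3$, $Y_1,Y_2,Y_3$ and $X_4+Y_4$.
\end{itemize}
The user first decodes the symbols of $W_1$ in the $Y$-stripes, and then those in the $X$-stripes. For $W_2$, exchange $X$ with $Y$ and server $1$ with server $3$. Each server sees the same distribution in both cases, and the rate is $18/29>27/44$.
\end{remark}

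\section{Conclusion}
We determined the capacity of joint MDS-coded PIR over regular stripe codes for all $M\ge2$ and $N>K\ge1$, together with an optimal arrangement of the files. The capacity exceeds that of separate encoding whenever $K\ge2$, and linear MDS array codes can improve on it by at most $1/(MN)$. We do not know whether $R^*$ is exactly optimal among all linear MDS array codes when $M>K$. The exact capacity of non-regular codes for $M<K$ with $M\nmid K$ is also not determined here, nor is the smallest file size that attains $R^*$.

\end{document}
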